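# A Model-Free Repair of NPMLE, Efficient Whenever a Smooth Explicit Estimator Exists

Claude

*Autonomous unpublished manuscript*

## Abstract

Van der Laan (1996) repaired the NPMLE for bivariate censored data by a data reduction designed for that model, and proposed such reductions as a general method. We give one reduction which does not depend on the model: the empirical distribution is replaced by Kolmogorov bands slightly narrower than $n^{-1/2}$. In every model for i.i.d. Euclidean observations, the resulting NPMLE converges in supnorm at rate $n^{-1/2}$, up to a logarithmic factor.

Suppose that the model admits an estimator which is Lipschitz in supnorm and has a von Mises expansion, with a power remainder and an $L^2$-bounded derivative that takes values in the tangent space. Then the repaired NPMLE is efficient as a process, and its likelihood ratio statistics for smooth nondegenerate parameters are asymptotically chi-square. The auxiliary estimator appears only in the proof. The condition is inherited under independent right censoring in any dimension, with arbitrary unknown censoring distribution, when the data are truncated at a point which is reached with positive probability.

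## 1 Introduction.

Observations are vectors in $\mathbb R^p$, and inequalities and minima of vectors are taken coordinate by coordinate. A rectangle is a product of $p$ intervals of any kind, and $\mathcal A$ is the class of rectangles. The *supnorm* of a set function is
$$\|\mu\|=\sup_{A\in\mathcal A}|\mu(A)|.$$
We observe i.i.d. $Y_1,\dots,Y_n$ with distribution $P_0$ in a model $\mathcal P$. The empirical distribution is $P_n$, and $\mathbb G_n=\sqrt n(P_n-P_0)$. Probabilities are outer probabilities where necessary, and auxiliary random variables are defined on a product extension of the sample space.

Nonparametric maximum likelihood can fail in models where estimation is otherwise easy. The standard example is a pair of right censored lifetimes. A singly censored observation confines the pair to a half-line which contains no uncensored observation, and the NPMLE need not be consistent. Explicit estimators, such as that of Dabrowska (1988), are $\sqrt n$-consistent but in general inefficient.

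Van der Laan (1996) widened the half-lines to strips. He proved that the NPMLE for the reduced data is efficient, pointwise and in $L^2$, if the strips shrink slowly enough. His proof requires a density condition and a discretization of the censoring times, which is available for instance when they are observed. He also put forward a general principle: a failing NPMLE can be repaired by a vanishing sequence of reductions, chosen after one has understood the failure. Such a repair leaves a separate efficiency proof to be found for each model.

We prove a general form of this principle in which the failure does not have to be diagnosed. The reduction is applied to the empirical distribution. We act as if $P_n$ were known only up to an error $h/\sqrt n$ in supnorm, and we average the resulting log likelihoods over a range of small $h$. The criterion depends only on the data, $n$ and $p$. The model enters only as the set over which we optimize. We call the optimizer the *band-NPMLE*.

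The band-NPMLE is consistent in every model. It is efficient, and satisfies Wilks' theorem, as soon as the model has a smooth explicit estimator in the sense of section 2.1, however inefficient that estimator may be. The model need not be convex or dominated. We impose no entropy condition on it, and we need no least favorable submodel.

In the censoring model this gives an efficient estimator of the joint distribution function, in any dimension, together with likelihood ratio confidence intervals. The estimator is a proper distribution and uses only the censored data. Apart from the usual truncation to a rectangle, the lifetime and censoring distributions are arbitrary. The same criterion is efficient for a copula parameter under censoring and for a center of symmetry, under the conditions in section 5.

The main obstacle is that efficient influence functions are defined by an $L^2$-projection, over which we have no control in supnorm. We do not try to establish their regularity. In a Gaussian approximation of the problem, the error of the band-NPMLE relative to the efficient solution is essentially an odd Lipschitz function of the noise. Gaussian concentration then controls this error uniformly.

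Section 2 defines the estimator and states the assumptions. Section 3 outlines the proof and section 4 carries it out. The results and applications are collected in section 5. Section 6 contains the technical proofs, and section 7 discusses earlier work.

## 2 The band-NPMLE.

For probability measures $R$ and $Q$, let $\mathrm{KL}(R,Q)=\int\log(dR/dQ)\,dR$, with value $\infty$ unless $R\ll Q$. If the data are grouped into cells $B_1,\dots,B_s$, the log-sum inequality gives
$$\sum_i nP_n(B_i)\log\frac{P_n(B_i)}{Q(B_i)}=n\inf\{\mathrm{KL}(R,Q):R(B_i)=P_n(B_i)\text{ for all }i\}.$$
Up to a constant, the left side is minus the log likelihood of the grouped data. So the NPMLE for grouped data is the element of the model closest to the set of distributions compatible with those data. We keep this description and take a band as the compatible set:
$$\lambda_n(Q,h)=n\inf\{\mathrm{KL}(R,Q):\|R-P_n\|\le h/\sqrt n\}.\tag{1}$$

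Choose integers $k=k_n$ and $m=m_n$ with
$$k\to\infty,\qquad k/m\to0,\qquad m/\log n\to0.\tag{2}$$
Our standard choice is $k=\lceil\log_2\log n\rceil$ and $m=k^2$. Put $\rho=2^{-4p-2}$ and $w_j=(1-\rho)\rho^{j-k}$ for $j\ge k$, and define
$$\Lambda_n(Q)=\sum_{j=k}^m w_j\,\lambda_n(Q,2^{-j}).\tag{3}$$
A *band-NPMLE* is any $\hat P_n\in\mathcal P$ with
$$\Lambda_n(\hat P_n)\le\inf_{\mathcal P}\Lambda_n+1/n.$$
Most of the weight is on the widest band. The narrower bands suppress rapid oscillations of $\hat P_n-P_n$, and this will allow us to linearize the model.

### 2.1 Models with a smooth explicit estimator.

Let $\mathcal H=L_0^2(P_0)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_2$. We write $\|g\|_\infty$ for the essential supremum of $|g|$. We identify $g\in\mathcal H$ with the measure $g\,dP_0$. With $f_A=1_A-P_0(A)$, this gives
$$\|g\|=\sup_A|\langle g,f_A\rangle|\le\|g\|_2.$$
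The $f_A$ span a dense subspace of $\mathcal H$. The *tangent space* is the closed linear span of the scores of the one-dimensional submodels through $P_0$ which are differentiable in quadratic mean.

An explicit estimator is a functional $\Gamma$ which maps distributions into the model. We need its values $\Gamma_g=\Gamma(P_g)$ only at the bounded perturbations $P_g=(1+g)P_0$. So suppose that $\Gamma_g\in\mathcal P$ is given for all $g\in\mathcal H$ with $\|g\|_\infty\le1/L$. Here $L\ge1$ and $0<\alpha\le1$ are constants, and $r(g)=L\|g\|_\infty^{1+\alpha}$.

**Assumption 1** (Lipschitz property). For all $Q\in\mathcal P$,
$$\|\Gamma_g-Q\|\le L\|P_g-Q\|+r(g).$$

**Assumption 2** (von Mises expansion). For a bounded linear operator $D$ on $\mathcal H$,
$$\|\Gamma_g-P_0-Dg\|\le r(g).$$

**Assumption 3** (Scores). The range of $D$ lies in the tangent space.

Assumption 1 holds for any Lipschitz functional which is the identity on $\mathcal P$. It suffices to check it for $Q$ near $P_0$, since $L$ can be enlarged. Given assumption 2, assumption 3 holds if $t\mapsto\Gamma_{tg}$ is differentiable in quadratic mean for each bounded $g$. All of $\Gamma$, $L$ and $\alpha$ may depend on $P_0$.

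A parameter $\psi$ on $\mathcal P$ with values in a Banach space $(\mathbb E,|\cdot|)$ is called *smooth* if $g\mapsto\psi(\Gamma_g)$ is continuous for $\|\cdot\|_\infty$ and
$$|\psi(\Gamma_g)-\psi(Q)|\le L\|P_g-Q\|+r(g),\qquad|\psi(\Gamma_g)-\psi(P_0)-\dot\psi g|\le r(g).\tag{4}$$
Here $\dot\psi:\mathcal H\to\mathbb E$ is bounded and linear, and $Q$ ranges over a supnorm neighborhood of $P_0$ in $\mathcal P$.

Let $\mathcal T$ be the range of $D$. For $t>0$ put $d_t(g)=\inf_{Q\in\mathcal P}\|(Q-P_0)/t-g\|$. The letter $M$ denotes constants which do not depend on $n$ and may change from line to line.

**Lemma 2.1** *Under assumptions 1 and 2 we have $D^2=D$ and $\|Dg\|\le L\|g\|$. The space $\mathcal T$ is closed, contains the tangent space, and equals $\{g:d_t(g)\to0\text{ as }t\downarrow0\}$. For $g\in\mathcal H$, $B\ge1$ and $t\le1/(2LB)$,*
$$d_t(g)\le\|g-Dg\|+M\epsilon,\qquad\|g-Dg\|\le M\{d_t(g)+\epsilon\},$$
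*where $\epsilon=\|g\|_2^2/B+t^\alpha B^2$.*

**Proof.** See section 6.1.

Thus $\mathcal T$ does not depend on the choice of $\Gamma$, and under assumption 3 it is the tangent space.

## 3 Outline of the efficiency proof.

Let $\Pi$ be the orthogonal projection on $\mathcal T$. Under assumption 3, the efficient influence function for $P(A)$ is $\Pi f_A$. We call an estimator of a Banach-valued parameter *efficient* if two things hold. Each continuous linear functional of it is asymptotically linear with the efficient influence function, and the normalized estimator converges weakly to a tight limit (see Bickel et al., 1993, chapter 5).

The quadratic counterpart of (1) is
$$\phi(y,h)=\inf\{\tfrac12\|g\|_2^2:g\in\mathcal H,\ \|y-g\|\le h\},\qquad y\in\mathcal H.$$
This is half the squared $L^2$-distance from $y$ to the closed convex set $\{e\in\mathcal H:\|e\|\le h\}$. It is jointly convex in $(y,h)$. Write $\phi_j(y)=\phi(y,2^{-j})$ and $l=\lfloor m/2\rfloor$, and define
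$$\Phi(y)=\sum_{j=k}^l w_j\phi_j(y),\qquad\Psi(z)=\inf_{x\in\mathcal T}\Phi(z-x).$$
The proof has three parts.

**Gaussian approximation.** We replace $\mathbb G_n$ by a standard normal vector $Z$ in a finite-dimensional subspace of $\mathcal H$.

**Linearization.** We show that $\inf_{\mathcal P}\Lambda_n=\Psi(Z)+o_P(1)$, and that $\sqrt n(\hat P_n-P_0)$ is close to a near-minimizer of $x\mapsto\Phi(Z-x)$ over $\mathcal T$.

**Projection.** We show that every such near-minimizer is close to $\Pi Z$ in supnorm.

Put $\delta=4^{-m}$ and $V=\rho^{-k}$. A quantity is called *moderate* if it is at most $2^{Mm}$. By (2), for each $c>0$ we have $V2^{-cm}\to0$, and a moderate quantity times $n^{-c}$ is $o(\delta)$. All inequalities below are for sufficiently large $n$.

Take $t=n^{-1/2}$ and $B=n^{\alpha/8}$ in lemma 2.1. For moderate $\|g\|_2$ we obtain
$$d_{1/\sqrt n}(g)<\|g-Dg\|+\delta,\qquad\|g-Dg\|\le M\{d_{1/\sqrt n}(g)+\delta\}.\tag{5}$$
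We will also use that a nonnegative convex function $\chi$ on $(0,\infty)$ satisfies
$$\chi(h-\epsilon)\le\chi(h)+(2\epsilon/h)\chi(h/2),\qquad0\le\epsilon\le h/2.\tag{6}$$

## 4 Proof of efficiency of the band-NPMLE.

### 4.1 Gaussian approximation.

A rectangle is an intersection of $2p$ half-spaces, each taken from a nested family. Hence for $0<\eta\le1$ there is an *$\eta$-net* of at most $M\eta^{-4p}$ rectangles $A_i$, meaning that $\min_iP_0(A\triangle A_i)\le\eta^2$ for every $A\in\mathcal A$.

Dudley's inequality (van der Vaart and Wellner, 1996, corollary 2.2.8) therefore gives the following *chaining fact*. Let $X_n$ be separable processes on $\mathcal A$ whose increments are sub-Gaussian for the distance $M\|f_A-f_{A'}\|_2$. If $X_n(A)=o_P(1)$ for each $A$, then $\|X_n\|=o_P(1)$.

Let $W$ be an isonormal process on $\mathcal H$, and let $\mathbb G(A)=W(f_A)$ be the $P_0$-Brownian bridge. We always take continuous versions. Proposition 1 of Berthet and Mason (2006) applies to bounded, pointwise measurable classes with polynomial uniform covering numbers. For each $n$ it provides a coupling with $\|\mathbb G_n-\mathbb G\|=O_P(n^{-c})$, for some $c>0$. We use this coupling throughout.

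**Lemma 4.1** *There is a standard normal vector $Z$ in a nonrandom finite-dimensional subspace of $\mathcal H$, depending on $n$, with the following properties. On an event $\Omega_n$ with probability tending to 1, $\|Z\|_2$ is moderate and*
$$\|\mathbb G_n-Z\|\le\delta,\qquad w_j\phi_j(Z)\le V2^{-j}\quad\text{for all }j\ge k.\tag{7}$$
*For each $f\in\mathcal H$ we have $\langle Z,f\rangle=\mathbb G_nf+o_P(1)$. For any fixed orthogonal projection $\Pi$, we have $\|\Pi Z-\mathbb G^*\|=o_P(1)$, where $\mathbb G^*(A)=W(\Pi f_A)$.*

**Proof.** Put $\eta_i=i^{-3}2^{-i}$. Let $\mathcal H_j$ be spanned by the $f_A$ with $A$ in one of the $\eta_i$-nets, $i\le j$. Its dimension is at most $Mj^{12p}2^{4pj}$. Let $\pi_j$ be the projection on $\mathcal H_j$, and define $Z_j\in\mathcal H_j$ by $\langle Z_j,f\rangle=W(\pi_jf)$.

The process $(\mathbb G-Z_j)(A)=W((1-\pi_j)f_A)$ has standard deviations at most $\eta_j$, and its increments have no larger variance than those of $\mathbb G$. Dudley's inequality gives $E\|\mathbb G-Z_j\|\le M\eta_j\sqrt j$. By Markov's inequality, the probability that one of
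$$\|\mathbb G-Z_j\|\le2^{-j-1},\qquad\|Z_j\|_2^2\le2^{(4p+1)j}$$
fails is summable in $j$. So both hold for all $j\ge k$, with probability tending to 1.

Take $Z=Z_{2m}$. The first part of (7) follows from the coupling. For the second, use $g=Z_{\min(j,2m)}$ in the definition of $\phi_j(Z)$. This gives $\phi_j(Z)\le2^{(4p+1)j}$.

The relation $\mathbb G_nf-W(f)=o_P(1)$ holds on the span of the $f_A$. It extends to $\mathcal H$ because both terms have variance $\|f\|_2^2$. Since $\pi_{2m}f\to f$, we may replace $W(f)$ by $\langle Z,f\rangle$. The last assertion is the chaining fact applied to $W((1-\pi_{2m})\Pi f_A)$. $\square$

### 4.2 Quadratic approximation and uniform consistency.

**Lemma 4.2** *There is a $c>0$ such that, for every distribution $Q$ with $\|Q-P_0\|\le n^{-1/4}$ and every $\kappa\ge0$, the sets*
$$\{\sqrt n(R-Q):n\,\mathrm{KL}(R,Q)\le\kappa\}\qquad\text{and}\qquad\{g\in\mathcal H:\tfrac12\|g\|_2^2\le\kappa\}$$
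*are within Hausdorff distance $M(1+\kappa)n^{-c}$ in supnorm.*

**Proof.** See section 6.2.

For moderate $\kappa$ this distance is smaller than $\delta$. Suppose that $\|Q-P_0\|\le n^{-1/4}$ and that $y\in\mathcal H$ satisfies $\|\sqrt n(P_n-Q)-y\|+\delta\le\epsilon$. The triangle inequality then gives
$$\phi(y,h+\epsilon)\le\lambda_n(Q,h),\qquad\lambda_n(Q,h)\le\phi(y,h-\epsilon).\tag{8}$$
Each inequality holds when its right side is moderate, and the second requires $h>\epsilon$.

We now work on $\Omega_n$. Let $\|x\|_2$ be moderate and $\|\sqrt n(Q-P_0)-x\|\le\delta$. Apply (8) with $y=Z-x$ and $\epsilon=3\delta$, followed by (6). For $j\le m$ this gives
$$\lambda_n(Q,2^{-j})\le\phi_j(Z-x)+6\delta2^j\phi_{j+1}(Z-x).$$
Since $w_j=w_{j+1}/\rho$, it follows that
$$\Lambda_n(Q)\le(1+M2^{-m})\sum_{j\ge k}w_j\phi_j(Z-x).\tag{9}$$

Take $Q=P_0$ and $x=0$. By (7) we get $\Lambda_n(\hat P_n)\le V$, and so $\lambda_n(\hat P_n,2^{-k})\le2V$. Pinsker's inequality gives $\sqrt n\|\hat P_n-P_n\|\le1+\sqrt V$. Also
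$$\|\mathbb G_n\|\le\delta+2^{-k}+\sqrt{2\phi_k(Z)}\le1+\sqrt V.$$
This proves the next lemma.

**Lemma 4.3** (Uniform consistency). *For any model $\mathcal P$ containing $P_0$, we have on $\Omega_n$ that $\Lambda_n(\hat P_n)\le V$ and $\|\hat P_n-P_0\|\le4\sqrt{V/n}$.*

### 4.3 Linearization.

For the rest of section 4 we make assumptions 1 and 2. A near-minimizer in the definition of $\Psi(Z)$ might have so large an $L^2$-norm that (5) does not apply to it. The next lemma replaces it by one of moderate norm, which also does well on all narrower bands.

**Lemma 4.4** *On $\Omega_n$ there is an $x'\in\mathcal T$ with moderate $\|x'\|_2$ and*
$$\sum_{j\ge k}w_j\phi_j(Z-x')\le\Psi(Z)+o(1).$$

**Proof.** See section 6.3.

**Lemma 4.5** *On $\Omega_n$ we have $\inf_{\mathcal P}\Lambda_n=\Psi(Z)+o(1)$. Moreover, there is an $x\in\mathcal T$ with*
$$\|\sqrt n(\hat P_n-P_0)-x\|\le M2^{-m},\qquad\Phi(Z-x)\le\Psi(Z)+o(1).$$

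**Proof.** By (5) there is a $Q\in\mathcal P$ with $\|\sqrt n(Q-P_0)-x'\|\le\delta$. Since $\Psi(Z)\le\Phi(Z)\le V$, inequality (9) gives
$$\inf_{\mathcal P}\Lambda_n\le\Psi(Z)+o(1).\tag{10}$$

Write $\hat x=\sqrt n(\hat P_n-P_0)$. By lemma 4.3, $\|\hat P_n-P_0\|\le n^{-1/4}$, and $\lambda_n(\hat P_n,2^{-j})$ is moderate for $k\le j\le m$. Lemma 4.2, applied to the narrowest band, gives a $g$ of moderate $L^2$-norm with
$$\|\sqrt n(P_n-\hat P_n)-g\|\le2^{-m}+\delta.$$
Hence
$$d_{1/\sqrt n}(Z-g)\le\|\hat x-(Z-g)\|\le2^{1-m}.$$
By (5), the element $x=D(Z-g)$ of $\mathcal T$ satisfies $\|\hat x-x\|\le M2^{-m}$.

Now use the first inequality of (8) with $y=Z-x$ and $\epsilon=M2^{-m}$, and apply (6) to $\chi=\phi(y,\cdot+\epsilon)$. For $k\le j\le l$ we find
$$\phi_j(Z-x)\le\lambda_n(\hat P_n,2^{-j})+M2^{l-m}\lambda_n(\hat P_n,2^{-j-1}).$$
Summation gives
$$\Psi(Z)\le\Phi(Z-x)\le(1+M2^{l-m})\Lambda_n(\hat P_n)\le\inf_{\mathcal P}\Lambda_n+o(1).$$
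Together with (10), this proves the lemma. $\square$

### 4.4 Projection.

**Lemma 4.6** *If a random $x\in\mathcal T$ satisfies $\Phi(Z-x)\le\Psi(Z)+o_P(1)$, then $\|x-\Pi Z\|=o_P(1)$. Moreover, $\Psi$ is differentiable, and for each $f\in\mathcal H$ and $B<\infty$,*
$$\sup_{\|u\|_2\le B}\big|\langle\nabla\Psi(Z-u)-(1-\Pi)(Z-u),f\rangle\big|=o_P(1).\tag{11}$$

**Proof.** The gradient of $\phi_j$ at $y$ is $y$ minus its $L^2$-projection on $\{e:\|e\|\le2^{-j}\}$, and it is 1-Lipschitz in $L^2$. Put $\sigma=\sum_{j=k}^lw_j$, so that $1/2\le\sigma\le1$ and $\sigma\to1$. Then $\nabla\Phi$ is 1-Lipschitz, and
$$\|\nabla\Phi(y)/\sigma-y\|\le2^{-k}.\tag{12}$$

**The gradient of $\Psi$.** The function $\Psi$ is convex and $0\le\Psi(z)\le\|z\|_2^2/2$. So it has a subgradient $v$ at each $z$. If $x\in\mathcal T$ and $\Phi(z-x)\le\Psi(z)+\eta$, then for all $u$,
$$\langle v,u\rangle\le\Psi(z+u)-\Psi(z)\le\eta+\langle\nabla\Phi(z-x),u\rangle+\tfrac12\|u\|_2^2.$$
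The choice $u=v-\nabla\Phi(z-x)$ gives
$$\|v-\nabla\Phi(z-x)\|_2\le\sqrt{2\eta}.\tag{13}$$
Letting $\eta\downarrow0$, we obtain $\Psi(z+u)\le\Psi(z)+\langle v,u\rangle+\|u\|_2^2/2$. A convex function with this property is differentiable and has a 1-Lipschitz gradient (Bauschke and Combettes, 2011, theorem 18.15).

Since $\Psi$ is even and invariant under translation by $\mathcal T$, its gradient is odd and orthogonal to $\mathcal T$. Therefore
$$\xi(z)=(1-\Pi)z-\nabla\Psi(z)/\sigma$$
is a nonrandom, odd, 3-Lipschitz map from $\mathcal H$ into $\mathcal T^\perp$. By (12) and (13), for $x$ and $\eta$ as above,
$$\|x-\Pi z-\xi(z)\|\le2^{-k}+2\sqrt{2\eta}.\tag{14}$$
It remains to show that $\xi(Z)$ is small.

**A dense set of directions.** The operator $1-D$ annihilates $x-\Pi z$. Letting $\eta\downarrow0$ in (14) and using lemma 2.1, we find
$$\|(1-D)\xi(z)\|\le(1+L)2^{-k}\qquad\text{for every }z.$$
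Let $\mathcal D$ be the linear span of $\mathcal T$ and the functions $(1-D)^*f_A$. For $f'\in\mathcal D$ it follows that
$$\sup_z|\langle\xi(z),f'\rangle|\le M_{f'}2^{-k}.\tag{15}$$
If $u\perp\mathcal D$, then $(1-D)u=0$. So $u$ lies in $\mathcal T$ and is orthogonal to it, which gives $u=0$. Hence $\mathcal D$ is dense in $\mathcal H$.

**All directions.** The function $z\mapsto\langle\xi(z),f\rangle$ is $3\|f\|_2$-Lipschitz. It is odd, so $\langle\xi(Z),f\rangle$ has mean zero. The Gaussian concentration inequality (Boucheron, Lugosi and Massart, 2013, theorem 5.5) gives
$$E\exp\langle\xi(Z),f\rangle\le\exp(9\|f\|_2^2/2),\qquad f\in\mathcal H.\tag{16}$$
For $f'\in\mathcal D$, inequality (15) yields
$$\sup_{\|u\|_2\le B}|\langle\xi(Z-u),f\rangle|\le M_{f'}2^{-k}+3B\|f-f'\|_2+|\langle\xi(Z),f-f'\rangle|.$$
By (16), the last term has second moment at most $9\|f-f'\|_2^2$. Since $\mathcal D$ is dense, the left side is $o_P(1)$. As $\sigma\to1$, this proves (11).

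In particular $\langle\xi(Z),f_A\rangle=o_P(1)$ for each $A$. By (16) and the chaining fact, $\|\xi(Z)\|=o_P(1)$. The first assertion now follows from (14). $\square$

Lemmas 4.1, 4.5 and 4.6 give
$$\|\sqrt n(\hat P_n-P_0)-\Pi Z\|=o_P(1),\qquad\|\Pi Z-\mathbb G^*\|=o_P(1).\tag{17}$$

### 4.5 Smooth parameters.

Let $\psi$ be smooth. By (4), for bounded $g$, small $t>0$ and $Q\in\mathcal P$ near $P_0$,
$$\Big|\frac{\psi(Q)-\psi(P_0)}t-\dot\psi g\Big|\le L\Big\|\frac{Q-P_0}t-g\Big\|+\frac{2r(tg)}t.\tag{18}$$
Taking $Q=P_0$ and $t\downarrow0$ gives $|\dot\psi g|\le L\|g\|$. So $\dot\psi$ extends continuously to the supnorm closure $\overline{\mathcal H}$ of $\mathcal H$.

If $Q_t\in\mathcal P$ and $(Q_t-P_0)/t\to x\in\overline{\mathcal H}$, then (18) shows that $(\psi(Q_t)-\psi(P_0))/t\to\dot\psi x$. In particular $\dot\psi$ gives the pathwise derivative of $\psi$. The choice $Q_t=\Gamma_{tg}$ shows that $\dot\psi D=\dot\psi$.

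The process $\mathbb G^*$ is a tight random element of $\overline{\mathcal H}$. With high probability it is therefore close to one of finitely many bounded $g$. Applying (18) to these, and using (17), we get
$$\sqrt n\{\psi(\hat P_n)-\psi(P_0)\}=\dot\psi\,\Pi Z+o_P(1)=\dot\psi\,\mathbb G^*+o_P(1).\tag{19}$$
For $b$ in the dual of $\mathbb E$, write $b\dot\psi g=\langle\psi_b,g\rangle$. By lemma 4.1,
$$b\dot\psi\,\Pi Z=\langle Z,\Pi\psi_b\rangle=\mathbb G_n\Pi\psi_b+o_P(1).\tag{20}$$

### 4.6 The likelihood ratio.

**Lemma 4.7** *Let $\psi:\mathcal P\to\mathbb R^q$ be smooth, with $\dot\psi$ onto, and let $\mathcal P^0=\{Q\in\mathcal P:\psi(Q)=\psi(P_0)\}$. Then $2(\inf_{\mathcal P^0}\Lambda_n-\inf_{\mathcal P}\Lambda_n)$ converges in distribution to $\chi^2_q$.*

**Proof.** We first verify assumptions 1 and 2 for $\mathcal P^0$. Choose a linear map $U$ from $\mathbb R^q$ into the bounded elements of $\mathcal H$ such that $\dot\psi U$ is the identity. By (4), the continuous map
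$$s\mapsto s+\psi(\Gamma_{g-Us})-\psi(P_0)$$
differs from $\dot\psi g$ by at most $r(g-Us)$. For small $\|g\|_\infty$ it maps the ball $|s-\dot\psi g|\le\|g\|_\infty$ into itself. By Brouwer's theorem it has a fixed point $s$. This point satisfies $s=\dot\psi g+O(r(g))$, and $\Gamma^0_g=\Gamma_{g-Us}$ belongs to $\mathcal P^0$.

Assumption 2 holds for $\Gamma^0$ with $D^0=D(1-U\dot\psi)$. For $Q\in\mathcal P^0$ near $P_0$, (4) gives $|s|\le L\|P_g-Q\|+Mr(g)$, and assumption 1 follows. Since $\dot\psi D=\dot\psi$, the range of $D^0$ is $\mathcal T^0=\mathcal T\cap\ker\dot\psi$. Its orthogonal complement $\mathcal U$ in $\mathcal T$ has dimension $q$.

Define $\Psi^0$ as $\Psi$, with $\mathcal T^0$ in place of $\mathcal T$. Lemma 4.5, applied to both models, shows that the statistic equals $2\{\Psi^0(Z)-\Psi(Z)\}+o_P(1)$. Also $\Psi(Z)=\inf_{u\in\mathcal U}\Psi^0(Z-u)$. Integrating (11) for $\Psi^0$ along a segment gives
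$$\Psi^0(Z-u)-\Psi^0(Z)=-\langle Z,u\rangle+\tfrac12\|u\|_2^2+o_P(1),$$
uniformly on bounded subsets of $\mathcal U$.

The quadratic on the right is minimized at the projection $Z_{\mathcal U}$ of $Z$ on $\mathcal U$, which is asymptotically standard normal. The left side is convex in $u$, so its infimum is $-\|Z_{\mathcal U}\|_2^2/2+o_P(1)$. $\square$

## 5 Results.

Recall that $\hat P_n$ minimizes the criterion (3) over $\mathcal P$, up to $1/n$. Recall also that $\Pi$ is the projection on $\mathcal T$, and that $\mathbb G^*$ is the centered Gaussian process with covariance $\langle\Pi f_A,\Pi f_{A'}\rangle$. Lemmas 4.1, 4.3 and 4.7, with (17), (19) and (20), prove the following theorem.

**Theorem 5.1** *Let $\mathcal P$ be any set of distributions on $\mathbb R^p$, let $P_0\in\mathcal P$, and let $k,m$ satisfy (2).*

**Uniform consistency.** *Without further assumptions,*
$$\|\hat P_n-P_0\|=O_P\big(2^{(2p+1)k}/\sqrt n\big).$$
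*For the standard choice of $k$ this is $O_P((\log n)^{2p+1}/\sqrt n)$.*

**Asymptotic linearity.** *Under assumptions 1 and 2, $\sqrt n(\hat P_n-P_0)$ converges weakly in $\ell^\infty(\mathcal A)$ to $\mathbb G^*$, and for each rectangle $A$,*
$$\sqrt n(\hat P_n-P_0)(A)=\mathbb G_n\Pi f_A+o_P(1).$$
*For each smooth parameter, $\sqrt n\{\psi(\hat P_n)-\psi(P_0)\}$ converges weakly to $\dot\psi\,\mathbb G^*$. For each $b$ in the dual of $\mathbb E$, the estimator $b\psi(\hat P_n)$ is asymptotically linear with influence function $\Pi\psi_b$.*

**Efficiency.** *If assumption 3 also holds, then $\hat P_n$ is efficient in $\ell^\infty(\mathcal A)$, and $\psi(\hat P_n)$ is efficient for every smooth parameter.*

**Likelihood ratio.** *Under assumptions 1 and 2, if $\psi:\mathcal P\to\mathbb R^q$ is smooth and $\dot\psi$ is onto, then*
$$2\Big\{\inf_{Q\in\mathcal P:\ \psi(Q)=\psi(P_0)}\Lambda_n(Q)-\inf_{Q\in\mathcal P}\Lambda_n(Q)\Big\}\xrightarrow{D}\chi^2_q.$$

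### 5.1 Multivariate right censoring.

Let $T\sim F$ and $C\sim G$ be independent vectors in $[0,\tau]\subset\mathbb R^d$. We observe
$$Y=(\tilde T,\Delta)\sim P_{F,G},\qquad\tilde T=T\wedge C,\qquad\Delta_j=1\{T_j\le C_j\}.$$
Let $\mathcal G$ consist of all distributions on $[0,\tau]$ with an atom at $\tau$, and let $\mathcal F\subset\mathcal G$ be a model for $F$.

This is the usual truncation. Lifetimes and censoring times $T^*,C^*$ with $\Pr(T^*\wedge C^*\ge\tau)>0$ are replaced by $T^*\wedge\tau$ and $C^*\wedge\tau$. The new observation is a function of the old one, and efficiency refers to the truncated data.

**Theorem 5.2** *Suppose that $\mathcal F$ satisfies assumptions 1–3 at $F_0$. Then $\mathcal P=\{P_{F,G}:F\in\mathcal F,\ G\in\mathcal G\}$ satisfies them at $P_{F_0,G_0}$, for every $G_0\in\mathcal G$. A smooth parameter of $\mathcal F$ is a smooth parameter of $\mathcal P$, and if its derivative is onto $\mathbb R^q$, it remains so.*

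**Proof.** See section 6.4.

The unrestricted model $\mathcal F=\mathcal G$ satisfies the assumptions with $\Gamma$ and $D$ equal to the identity. Write $\hat P_n=P_{\hat F_n,\hat G_n}$.

**Corollary 5.1** *Let $\mathcal F=\mathcal G$. In every dimension $d$, and for all $F_0,G_0\in\mathcal G$, the distribution function $\hat F_n$ is efficient in $\ell^\infty([0,\tau])$. For each rectangle $A$ with $0<F_0(A)<1$, the likelihood ratio statistic for $F(A)=F_0(A)$ is asymptotically $\chi^2_1$.*

Here $F_0$ and $G_0$ may be discrete, continuous or singular, and they may have common atoms.

### 5.2 Two semiparametric models.

**Copulas.** Let $X$ have copula $C_\theta$, $\theta\in\Theta\subset\mathbb R^q$, and unknown continuous margins $F_j$. The model consists of the laws of $X\wedge\tau$, where $\tau_j=\infty$ is allowed. Let $\theta_0$ be interior to $\Theta$, and suppose that the box $\mathcal O=\prod_j(0,F_{0j}(\tau_j))$ is nonempty. We assume the following.

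(a) For $\theta$ near $\theta_0$ and $u\in(0,1)^d$, $C_\theta(u)$ has bounded continuous derivatives up to order two in the variables $\theta$ and $\log\{u_j/(1-u_j)\}$.

(b) On the same set, the density $c_\theta(u)$ is positive and continuously differentiable, with finite continuous Fisher information for $\theta$. For $U\sim C_{\theta_0}$ and each $j$, the variable $E[\{U_j(1-U_j)\partial_j\log c_{\theta_0}(U)\}^2\mid U_j]$ is bounded.

(c) The components of $\partial_\theta C_{\theta_0}$ are linearly independent on $\mathcal O$, and $C_\theta\to C_{\theta_0}$ pointwise on $\mathcal O$ implies $\theta\to\theta_0$.

**Symmetric location.** The model consists of all distributions on $\mathbb R$ which are symmetric about some point $\theta$. We assume that $P_0$ has an absolutely continuous density $f_0$ with finite Fisher information for location, and that $f_0(\theta_0)>0$.

**Lemma 5.1** *Both models satisfy assumptions 1–3, and $\theta$ is a smooth parameter whose derivative is onto.*

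**Proof.** See section 6.5.

In both models the band-NPMLE of $\theta$ is therefore efficient, and its likelihood ratio is asymptotically chi-square. By theorem 5.2, the same holds for a copula model for lifetimes with $0<F_{0j}(\tau_j)<1$, observed under the censoring of section 5.1.

These results are asymptotic. We make no claim about the cost of minimizing (3), or about the best widths and weights in finite samples.

## 6 Technical lemmas.

### 6.1 Proof of lemma 2.1.

For bounded $g$, apply assumptions 1 and 2 to $tg$ with $Q=P_0$, divide by $t$, and let $t\downarrow0$. This gives $\|Dg\|\le L\|g\|$, which extends to $\mathcal H$ by $L^2$-continuity. If $t\|g\|_\infty\le1/L$, the same assumptions give
$$d_t(g)\le\|g-Dg\|+r(tg)/t,\qquad\|g-Dg\|\le(L+1)d_t(g)+2r(tg)/t.$$

For general $g$, let $g_B$ be $g1\{|g|\le B\}$ minus its mean. Then
$$\|g_B\|_\infty\le2B,\qquad\|g_B\|_2\le\|g\|_2,\qquad P_0|g-g_B|\le2\|g\|_2^2/B.\tag{21}$$
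Both $d_t(g)$ and $\|g-Dg\|$ are Lipschitz in supnorm, uniformly in $t$. The inequalities for $g_B$ therefore give those of the lemma.

Letting $t\downarrow0$ and then $B\to\infty$ shows that $d_t(g)\to0$ if and only if $Dg=g$. For bounded $g$, assumption 2 gives $d_t(Dg)\to0$. Hence $D^2=D$, and $\mathcal T=\ker(1-D)$ is closed. Finally, differentiability in quadratic mean implies differentiability in total variation. So every score $g$ satisfies $d_t(g)\to0$. $\square$

### 6.2 Proof of lemma 4.2.

Let $\mathcal B_Q=\{g\,dQ:Qg=0,\ Qg^2\le2\kappa\}$ and $a=n^{-1/4}\le1/4$. We compare both sets in the lemma with $\mathcal B_Q$.

**From divergence to $L^2(Q)$.** If $R=(1+u)Q$, then $\mathrm{KL}(R,Q)=Q\varphi(u)$, where $\varphi(u)=(1+u)\log(1+u)-u$. Since $\varphi''(u)=1/(1+u)$,
$$\frac{u^2}{2(1+2a)}\le\varphi(u)\le\frac{u^2}{2(1-2a)}\qquad\text{for }|u|\le2a.$$
By convexity, $\varphi(u)\ge a|u|/3$ for $|u|>a$.

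Suppose that $n\,\mathrm{KL}(R,Q)\le\kappa$, and let $g$ be $\sqrt n\,u1\{|u|\le a\}$ minus its $Q$-mean. Then
$$Qg^2\le2(1+2a)\kappa,\qquad Q|\sqrt n\,u-g|\le6\kappa a,$$
and $(1-2a)g\,dQ\in\mathcal B_Q$.

Conversely, let $g\,dQ\in\mathcal B_Q$. Truncate $g$ as in (21), under $Q$ and with $B=1/a$, and put $u=(1-2a)g_B/\sqrt n$. Then $|u|\le2a$, and $R=(1+u)Q$ satisfies $n\,\mathrm{KL}(R,Q)\le\kappa$. In both directions the error is at most $M(1+\kappa)a$.

**From $L^2(Q)$ to $L^2(P_0)$.** Take an $\eta$-net $A_1,\dots,A_N$. Intersections of rectangles are rectangles, so $P_0(A\triangle A_i)\le\eta^2$ implies $Q(A\triangle A_i)\le\eta^2+4a$. Every $\mu$ in $\mathcal B_Q$ or $\mathcal B_{P_0}$ then satisfies
$$|\mu(A)-\mu(A_i)|\le\sqrt{2\kappa(\eta^2+4a)}.$$

Let $\Sigma_Q$ be the covariance matrix of the indicators $1_{A_i}$ under $Q$. The vectors $(\mu(A_i))_i$, $\mu\in\mathcal B_Q$, form the ellipsoid $\{\Sigma_Q^{1/2}y:|y|^2\le2\kappa\}$. The entries of $\Sigma_Q-\Sigma_{P_0}$ are at most $3a$ in absolute value. Hence (Bhatia, 1997, theorem X.1.1)
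$$\|\Sigma_Q^{1/2}-\Sigma_{P_0}^{1/2}\|_{\rm op}\le\|\Sigma_Q-\Sigma_{P_0}\|_{\rm op}^{1/2}\le\sqrt{3Na}.$$
The Hausdorff distance between $\mathcal B_Q$ and $\mathcal B_{P_0}$ is therefore at most
$$\sqrt{2\kappa}\,\big\{2\sqrt{\eta^2+4a}+\sqrt{3Na}\big\}.$$
With $\eta=n^{-1/(32p)}$ we have $N\le Mn^{1/8}$, and the lemma follows with $c=1/(32p)$. $\square$

### 6.3 Proof of lemma 4.4.

Take $x\in\mathcal T$ with $\Phi(Z-x)\le\Psi(Z)+\delta$. Put $E_j=w_j\phi_j(Z-x)$ for $k\le j\le l$. By (7), $\sum_jE_j\le V$.

Let $J_0=\lceil l/2\rceil$ and $J_0\le J\le l$. Let $g$ and $g'$ attain the infima which define $\phi_J(Z)$ and $\phi_J(Z-x)$, and put $x_J=D(g-g')$. Since $Dx=x$ and $\|x-(g-g')\|\le2^{1-J}$, we have
$$\|x_J-x\|\le2L2^{-J},\qquad w_J\|x_J\|_2^2\le M(V2^{-J}+E_J).\tag{22}$$
In particular $\|x_J\|_2$ is moderate. We show that one of the $x_J$ can serve as $x'$.

Fix an integer $s$ with $2^s\ge4L$. For $k\le j\le J-s$, (22) and (6) give
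$$w_j\phi_j(Z-x_J)\le w_j\phi(Z-x,\,2^{-j}-2L2^{-J})\le E_j+4L\rho^{-1}2^{j-J}E_{j+1}.$$
For $j>J-s$ we use $\phi_j(Z-x_J)\le2\phi_j(Z)+\|x_J\|_2^2$. By (7) and (22), these terms have weighted sum at most $M(V2^{-J}+E_J)$. So, for a constant $M_1\ge1$,
$$\sum_{j\ge k}w_j\phi_j(Z-x_J)\le\Phi(Z-x)+e_J+MV2^{-J_0},$$
where
$$e_J=M_1\sum_{j=k}^J2^{j-J}E_j-\sum_{j=J+1}^lE_j.$$

Let $\gamma=1+1/(4M_1)\le5/4$, and consider $\sum_{J=J_0}^l\gamma^Je_J$. With $i=\max(j,J_0)$, the coefficient of $E_j$ in this sum is at most
$$\frac{M_1\gamma^i}{1-\gamma/2}-\frac{\gamma^i-\gamma^{J_0}}{\gamma-1}\le4M_1\gamma^i-4M_1(\gamma^i-\gamma^{J_0})=4M_1\gamma^{J_0}.$$
Consequently $\min_Je_J\le4M_1V\gamma^{J_0-l}$. This bound and $V2^{-J_0}$ both tend to zero, because $k/m\to0$. $\square$

### 6.4 Proof of theorem 5.2.

**Lemma 6.1** *Let $X$ be a bounded random vector in $\mathbb R^d$, and let $S(t)$ be either $\Pr(X\ge t)$ or $\Pr(X>t)$. If $S(\tau)\ge\epsilon>0$, then every finite signed measure $\mu$ on $[0,\tau]$ satisfies $\|S^{-1}d\mu\|\le M\|\mu\|$, where $M$ depends only on $d$ and $\epsilon$.*

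**Proof.** Suppose first that $X$ has a smooth density, and put $\chi=1/S$. Then
$$\chi(t)=\sum_{I\subset\{1,\dots,d\}}(-1)^{|I|}\int_{[t_I,\tau_I]}\partial_I\chi(s_I,\tau_{I^c})\,ds_I.$$
By Fubini's theorem, it suffices to bound the integrals of $|\partial_I\chi(s_I,\tau_{I^c})|$ over $[0,\tau_I]$.

The derivative $\partial_I\chi$ is a sum, over partitions of $I$ into blocks $B$, of products $\prod_B\partial_BS$. The coefficients are bounded by $d!\,\epsilon^{-d-1}$. Each $|\partial_BS(s)|$ is at most the density of $X_B$ at $s_B$. So the absolute value of each product has integral at most 1.

In general, let $U>0$ be independent of $X$, with a smooth compactly supported density. Replace $X$ by $X+\eta U$ in the first case and by $X-\eta U$ in the second. Now let $\eta\downarrow0$ and use dominated convergence. $\square$

Put $\epsilon=F_0\{\tau\}G_0\{\tau\}/2$ and $\mathbf 1=(1,\dots,1)$. Below, $R$ and $R'$ are either of the form $P_g$ with $\|g\|_\infty\le1/2$, or elements of $\mathcal P$ within distance $\epsilon$ of $P_0$. They give mass at least $\epsilon$ to the point $(\tau,\mathbf 1)$.

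**The censoring survivor function.** For $t\in[0,\tau]$, let $B_j=\{\tilde T_i\ge t_i\text{ for all }i<j\}$ and
$$N_j(ds)=R(B_j,\ \tilde T_j\in ds,\ \Delta_j=0),\qquad K_{j,u}(s)=R(B_j,\ \tilde T_j>s)+uN_j\{s\}.$$
Define
$$\log\bar G_R(t)=-\sum_{j=1}^d\int_0^1\!\int_{[0,t_j)}\frac{N_j(ds)}{K_{j,u}(s)}\,du.$$
Carrying out the integral over $u$ shows that $\bar G_R(t)$ is the product over $j$ of the product integrals of $1-dN_j/K_{j,1}$ on $[0,t_j)$. If $R=P_{F,G}$, then by independence $dN_j/K_{j,1}$ is the hazard measure of $C_j$ given $C_i\ge t_i$, $i<j$. In that case $\bar G_R(t)=\Pr(C\ge t)=:\bar G(t)$.

On $[0,\tau_j)$ the function $1/K_{j,u}$ is nondecreasing and bounded by $1/\epsilon$. It is therefore a mixture of indicators of intervals, with total weight at most $1/\epsilon$. Changing $R$ to $R'$ changes $K_{j,u}$ by at most $2\|R-R'\|$. Hence
$$e^{-d/\epsilon}\le\bar G_R\le1,\qquad\sup_t|\log\bar G_R(t)-\log\bar G_{R'}(t)|\le M\|R-R'\|.\tag{23}$$

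Passing from $P_0$ to $P_g$ multiplies $dN_j$ and $K_{j,u}$ by factors of the form one plus a term which is linear in $g$ and bounded by $\|g\|_\infty$. So, uniformly in $t$,
$$\log\bar G_{P_g}=\log\bar G_0+\ell g+O(\|g\|_\infty^2),\tag{24}$$
with $\ell$ linear. By (23), $\sup_t|\ell g(t)|\le M\|g\|$.

**The two distributions.** The lifetime is observed completely on $\{\Delta=\mathbf 1\}$. The censoring time is observed completely on
$$E=\{\Delta_j=0\text{ or }\tilde T_j=\tau_j,\text{ for every }j\},$$
which in the sample space is a union of at most $2^d$ disjoint rectangles. Given $C=c$, this event has probability
$$\bar F(c)=F\{t:\ t_j>c_j\text{ or }t_j=\tau_j,\text{ for every }j\}.$$
Lemma 6.1 applies to $\bar F$, since $\bar F(c)=\Pr(X>c)$ for $X_j=T_j+1\{T_j=\tau_j\}$. Define probability measures by
$$F_R(dt)\propto\frac{R(\tilde T\in dt,\ \Delta=\mathbf 1)}{\bar G_R(t)},\qquad G_R(dc)\propto\frac{R(\tilde T\in dc,\ E)}{\bar F_R(c)}.\tag{25}$$
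For any $P_{F,G}\in\mathcal P$ these formulas return $F$ and $G$, so both are identified.

Let $Q=P_{F,G}$ be near $P_0$, and let $R^1,Q^1$ be the uncensored parts of $R,Q$. Before normalization, $F_R-F$ equals
$$(1/\bar G_R-1/\bar G)\,dR^1+(1/\bar G)\,d(R^1-Q^1).$$
We bound the first term by (23) and the second by lemma 6.1. Normalization at most doubles the bound. Since $\sup|\bar F_R-\bar F|\le\|F_R-F\|$ and $\bar F_R$ is bounded away from zero, the same argument applies to $G_R$. Thus
$$\|F_R-F\|+\|G_R-G\|\le M\|R-P_{F,G}\|.\tag{26}$$

For $R=P_g$, (24) and (25) give $F_R=(1+a)F_0$ and $G_R=(1+b)G_0$, where uniformly
$$a=\dot ag+O(\|g\|_\infty^2),\qquad b=\dot bg+O(\|g\|_\infty^2).$$
Here $\dot ag(t)$ is $g(t,\mathbf 1)-\ell g(t)$, centered under $F_0$. Similarly, $\dot bg(c)$ is obtained by taking $g$ at the point of $E$ with $\tilde T=c$, subtracting the linear term of $\log\bar F_R(c)$, and centering under $G_0$. Since $\bar F_0,\bar G_0\ge\epsilon$, the maps $\dot a,\dot b$ are bounded for both the $L^2$-norms and the $L^\infty$-norms. By (23), $a$ depends continuously on $g$ for $\|\cdot\|_\infty$.

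**The assumptions.** Let $\Gamma^F$ and $D^F$ belong to the model $\mathcal F$, and put
$$\Gamma_g=P_{\Gamma^F_a,\,G_R},\qquad R=P_g.$$
The map $(F,G)\mapsto P_{F,G}$ is bilinear. For fixed $C$, the event $Y\in A$ is a union of at most $2^d$ disjoint rectangles in $T$, and the same holds with $T$ and $C$ interchanged. So $\|P_{\mu,\nu}\|$ is at most $2^d$ times the supnorm of either argument times the total variation of the other.

With (26) and assumption 1 for $\mathcal F$, this gives assumption 1 for $\mathcal P$. Next,
$$\Gamma_g-P_0=P_{\Gamma^F_a-F_0,\,G_0}+P_{F_0,\,bG_0}+P_{\Gamma^F_a-F_0,\,bG_0}.$$
The last term is $O(\|g\|_\infty^2)$. Hence assumption 2 holds with
$$Dg=E\{(D^F\dot ag)(T)+(\dot bg)(C)\mid Y\}.$$
Conditional expectations of full-data scores are scores of the induced submodels (van der Vaart, 1998, lemma 25.34). This gives assumption 3.

If $\psi$ is smooth on $\mathcal F$, then (26) and the expansion of $a$ give (4) on $\mathcal P$, with derivative $\dot\psi\dot a$. Finally, let $a_0\in L_0^2(F_0)$ be bounded and $g=E\{a_0(T)\mid Y\}$. Then $P_{tg}=P_{(1+ta_0)F_0,G_0}$, so $\dot ag=a_0$. Thus $\dot a$ has dense range, and a derivative onto $\mathbb R^q$ remains onto. $\square$

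### 6.5 Proof of lemma 5.1.

**Copulas.** By (c) there are $u^1,\dots,u^q\in\mathcal O$ such that $\mu(\theta)=(C_\theta(u^i))_i$ has a nonsingular derivative at $\theta_0$. Let $R$ be near $P_0$, with margins $R_j$ which are continuous below $\tau_j$. Let $C_R(u)$ be its distribution function evaluated at the marginal $u_j$-quantiles. For each fixed $u\in\mathcal O$, and $R,R'$ near enough to $P_0$,
$$|C_R(u)-C_{R'}(u)|\le(d+1)\|R-R'\|.$$
So $\theta(R)=\mu^{-1}((C_R(u^i))_i)$, defined with the local inverse of $\mu$, is Lipschitz. By (c) it returns $\theta$ on the model near $P_0$. Let $\Gamma(R)$ have distribution function $C_{\theta(R)}(R_1,\dots,R_d)$. Then $\Gamma$ is Lipschitz and is the identity on the model near $P_0$. This gives assumption 1.

Write $P_0$ as the law of $\zeta(U)$, where $U\sim C_{\theta_0}$ and $\zeta_j(u)=F_{0j}^{-1}(u_j)\wedge\tau_j$. Put
$$g_j(v)=E\{g(\zeta(U))\mid U_j=v\},\qquad\beta_j(v)=\int_0^vg_j.$$
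On the uniform scale the margins of $P_g$ are $v+\beta_j(v)$, and $|\beta_j(v)|\le\|g\|_\infty\min(v,1-v)$. Their inverses are $v-\beta_j(v)+O(\|g\|_\infty^2)$. At the points $u=u^i$ it follows that
$$C_{P_g}(u)=C_{\theta_0}(u)+E[g(\zeta(U))1\{U\le u\}]-\sum_j\partial_jC_{\theta_0}(u)\beta_j(u_j)+O(\|g\|_\infty^2).$$
Hence $\theta(P_g)=\theta_0+\dot\theta g+O(\|g\|_\infty^2)$, with $\dot\theta$ bounded and linear. So $\theta$ is smooth.

By (a) and Taylor's formula, the distribution function of $\Gamma_g$ on the uniform scale is
$$C_{\theta_0}(u)+\partial_\theta C_{\theta_0}(u)\cdot\dot\theta g+\sum_j\partial_jC_{\theta_0}(u)\beta_j(u_j)+O(\|g\|_\infty^2),\tag{27}$$
uniformly in $u$. Define
$$s_g(u)=\partial_\theta\log c_{\theta_0}(u)\cdot\dot\theta g+\sum_j\{g_j(u_j)+\beta_j(u_j)\partial_j\log c_{\theta_0}(u)\}.$$
Hardy's inequality bounds the $L^2$-norm of $\beta_j(v)/\{v(1-v)\}$ by $M\|g\|_2$. By (b), the map $g\mapsto s_g$ is therefore $L^2$-bounded.

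Suppose for the moment that $g_j$ is continuous on $[0,1]$. Consider the submodels which vary $\theta$, and the submodel which replaces the $j$th margin by $v+t\beta_j(v)$. Their root densities are continuously differentiable in the parameter. Their Fisher information is continuous, by (b), a change of variables and dominated convergence. They are therefore differentiable in quadratic mean (van der Vaart, 1998, lemma 7.6), and their scores are the corresponding terms of $s_g$.

Consequently the linear term in (27) is the distribution function of $s_g\,dC_{\theta_0}$, and $s_g$ lies in the closed span of scores. Both statements extend to general $g_j$ by $L^2$-approximation. Assumptions 2 and 3 thus hold with $Dg=E\{s_g(U)\mid\zeta(U)\}$.

**Symmetric location.** Finite Fisher information implies that $f_0$ is bounded and that $f_0'$ is square integrable. So $f_0$ is Hölder continuous of order $1/2$. The median $\theta_g$ of $P_g$ is continuous in $g$ and satisfies
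$$\theta_g=\theta_0+\dot\theta g+O(\|g\|_\infty^{3/2}),\qquad\dot\theta g=-\langle g,f_{(-\infty,\theta_0]}\rangle/f_0(\theta_0).$$
Let $\Gamma_g$ be the average of $P_g$ and its reflection about $\theta_g$.

If $Q$ is symmetric about $\theta$, then $|P_g(-\infty,\theta]-1/2|\le\|P_g-Q\|$. For $Q$ near $P_0$ this gives $|\theta_g-\theta|\le M\|P_g-Q\|$. Since $P_g$ has a bounded density, assumption 1 follows, and $\theta$ is smooth. Expanding the reflected distribution function gives assumption 2 with $\alpha=1/2$ and
$$Dg(y)=\tfrac12\{g(y)+g(2\theta_0-y)\}-(\dot\theta g)\,f_0'(y)/f_0(y).$$
This is a symmetric function plus a multiple of the location score, so assumption 3 holds.

In both models, $\dot\theta$ gives the pathwise derivative along the submodels which vary $\theta$, by section 4.5. Hence it is onto. $\square$

## 7 Bibliographic remarks.

The idea of repairing NPMLE by a vanishing sequence of reductions is due to van der Laan (1996). Our reduction differs from his, and we prove nothing about his strip estimator. The closest general result that we know is that of Seo and Lindsay (2013). They smooth both the data and the model, and prove that the resulting likelihood estimator is universally consistent. We know of no earlier model-free modification of the likelihood for which semiparametric efficiency and Wilks' theorem have been derived from the existence of an inefficient estimator.

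The description of incomplete-data likelihood as a divergence between two sets is due to Csiszár and Tusnády (1984). Divergences minimized over a neighborhood of the empirical distribution appear in Zeitouni and Gutman (1991), for testing. Dewaskar, Tosh, Knoblauch and Dunson (2023) use such a criterion for robust estimation, with a total variation ball of fixed radius, and connect it to the coarsened likelihood of Miller and Dunson (2019). Criterion (1) is of this type. Kolmogorov bands also underlie the taut string method of Davies and Kovac (2004). What we add is the average over shrinking bands and its efficiency theory. The argument in section 6.3 is a discrete version of the hole-filling technique of Widman (1971).

Gill (1989) showed that an NPMLE which is itself a differentiable functional inherits efficiency from its score equations. Here the differentiability may belong to any other estimator. The likelihood theories of Shen (1997) and Murphy and van der Vaart (2000) use approximately least favorable directions, together with conditions on their empirical processes. One-step constructions require an estimate of the efficient influence function (Klaassen, 1987). Efficiency can also be approached through a growing list of moment restrictions (Chamberlain, 1987). The functions $(1-D)^*f_A$ play that part in lemma 4.6, although the estimator never computes them. Some assumption beyond pathwise differentiability is unavoidable, by the counterexamples of Ritov and Bickel (1990). We do not claim that ours are necessary.

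For bivariate censoring, Gill, van der Laan and Wellner (1995) study explicit estimators, and Quale, van der Laan and Robins (2006) construct locally efficient ones. Ertefaie, Li and van der Laan (2026) obtain a Gaussian limit for a modified self-consistent estimator, under conditions on the conditional hazards, and note that it need not be efficient. The auxiliary functional in section 6.4 combines the pathwise product-limit construction of Campbell and Földes (1982) with the inverse weighting of Burke (1988). Lemma 6.1 is a $d$-dimensional form of a variation bound of Gill which is used in van der Laan (1996).

Efficient estimation of a center of symmetry is classical (Stone, 1975). It is included to show that the same criterion achieves it. For uncensored copula models, Chen, Fan and Tsyrennikov (2006) prove efficiency of a sieve estimator with smooth marginal densities, and Segers, van den Akker and Werker (2014) give an efficient rank-based estimator for Gaussian copulas. Under censoring the standard method is the two-stage estimator of Shih and Louis (1995).

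## References

- H.H. Bauschke and P.L. Combettes (2011), *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York.
- P. Berthet and D.M. Mason (2006), Revisiting two strong approximation results of Dudley and Philipp, *IMS Lecture Notes Monogr. Ser.* **51**, 155–172.
- R. Bhatia (1997), *Matrix Analysis*, Springer, New York.
- P.J. Bickel, C.A.J. Klaassen, Y. Ritov and J.A. Wellner (1993), *Efficient and Adaptive Estimation for Semiparametric Models*, Johns Hopkins University Press, Baltimore.
- S. Boucheron, G. Lugosi and P. Massart (2013), *Concentration Inequalities*, Oxford University Press.
- M.D. Burke (1988), Estimation of a bivariate distribution function under random censorship, *Biometrika* **75**, 379–382.
- G. Campbell and A. Földes (1982), Large sample properties of nonparametric bivariate estimators with censored data, in *Nonparametric Statistical Inference*, North-Holland, Amsterdam.
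- G. Chamberlain (1987), Asymptotic efficiency in estimation with conditional moment restrictions, *J. Econometrics* **34**, 305–334.
- X. Chen, Y. Fan and V. Tsyrennikov (2006), Efficient estimation of semiparametric multivariate copula models, *J. Amer. Statist. Assoc.* **101**, 1228–1240.
- I. Csiszár and G. Tusnády (1984), Information geometry and alternating minimization procedures, *Statist. Decisions*, Suppl. **1**, 205–237.
- D.M. Dabrowska (1988), Kaplan–Meier estimate on the plane, *Ann. Statist.* **16**, 1475–1489.
- P.L. Davies and A. Kovac (2004), Densities, spectral densities and modality, *Ann. Statist.* **32**, 1093–1136.
- M. Dewaskar, C. Tosh, J. Knoblauch and D.B. Dunson (2023), Robustifying likelihoods by optimistically re-weighting data, arXiv:2303.10525.
- A. Ertefaie, Y. Li and M.J. van der Laan (2026), Nonparametric estimation of the bivariate survival function under right censoring, arXiv:2612.23427.
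- R.D. Gill (1989), Non- and semi-parametric maximum likelihood estimators and the von Mises method (Part 1), *Scand. J. Statist.* **16**, 97–128.
- R.D. Gill, M.J. van der Laan and J.A. Wellner (1995), Inefficient estimators of the bivariate survival function for three models, *Ann. Inst. H. Poincaré Probab. Statist.* **31**, 545–597.
- C.A.J. Klaassen (1987), Consistent estimation of the influence function of locally asymptotically linear estimators, *Ann. Statist.* **15**, 1548–1562.
- M.J. van der Laan (1996), Efficient estimation in the bivariate censoring model and repairing NPMLE, *Ann. Statist.* **24**, 596–627.
- J.W. Miller and D.B. Dunson (2019), Robust Bayesian inference via coarsening, *J. Amer. Statist. Assoc.* **114**, 1113–1125.
- S.A. Murphy and A.W. van der Vaart (2000), On profile likelihood, *J. Amer. Statist. Assoc.* **95**, 449–465.
- C.M. Quale, M.J. van der Laan and J.M. Robins (2006), Locally efficient estimation with bivariate right-censored data, *J. Amer. Statist. Assoc.* **101**, 1076–1084.
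- Y. Ritov and P.J. Bickel (1990), Achieving information bounds in non and semiparametric models, *Ann. Statist.* **18**, 925–938.
- J. Segers, R. van den Akker and B.J.M. Werker (2014), Semiparametric Gaussian copula models: geometry and efficient rank-based estimation, *Ann. Statist.* **42**, 1911–1940.
- B. Seo and B.G. Lindsay (2013), A universally consistent modification of maximum likelihood, *Statist. Sinica* **23**, 467–487.
- X. Shen (1997), On methods of sieves and penalization, *Ann. Statist.* **25**, 2555–2591.
- J.H. Shih and T.A. Louis (1995), Inferences on the association parameter in copula models for bivariate survival data, *Biometrics* **51**, 1384–1399.
- C.J. Stone (1975), Adaptive maximum likelihood estimators of a location parameter, *Ann. Statist.* **3**, 267–284.
- A.W. van der Vaart (1998), *Asymptotic Statistics*, Cambridge University Press.
- A.W. van der Vaart and J.A. Wellner (1996), *Weak Convergence and Empirical Processes*, Springer, New York.
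- K.-O. Widman (1971), Hölder continuity of solutions of elliptic systems, *Manuscripta Math.* **5**, 299–308.
- O. Zeitouni and M. Gutman (1991), On universal hypotheses testing via large deviations, *IEEE Trans. Inform. Theory* **37**, 285–290.
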